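# What censuses of a birth-and-death process reveal about lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear birth-and-death processes fitted to population counts are used to infer life expectancies, reproduction numbers and extinction probabilities. These inferences assume that the rates do not vary with age. We determine how far the counts themselves support them, for supercritical processes with stable initial ages and with age-dependent rates bounded above and away from zero. The effective sample size is $n=\sum_j\min(\tau_j,1/m_j)$, where the $\tau_j$ are the times between censuses and the $m_j$ are the expected counts, so larger populations are less informative. Each linear process has explicit age-dependent twins, with arbitrarily large life expectancy and reproduction number, whose census laws are absolutely continuous with respect to its own if $n$ stays bounded. Conversely, if the rates are uniformly close to given constants and the $\tau_j$ are non-increasing, we estimate the survival and net reproduction functions nonparametrically from the total counts of one surviving trajectory, at the minimax rate $n^{-1/2}$. In that setting, consistent estimation at a given growth rate is possible exactly when $\sum_j1/m_j$ diverges. We illustrate the consequences for two bird populations and an influenza outbreak.

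## 1 Introduction

The trend in a series of censuses shows the difference $\omega=\lambda-\mu$ between the birth and death rates, and the fluctuations about the trend show their sum. Davison, Hautphenne and Kraus [5] develop this idea for the linear birth-and-death process (LBDP). From equally spaced counts $Z_0,\ldots,Z_N$ of a growing population, they estimate $\omega$ at rate $(\sum Z_j)^{-1/2}$, and $\lambda$ and $\mu$ at rate $N^{-1/2}$. Their applications then turn to the quantities of biological interest: the life expectancy $1/\mu$, the reproduction number $\lambda/\mu$ and the extinction probability $\mu/\lambda$. These formulae require rates that are constant in age. We ask when counts can check this requirement, or dispense with it. The answer involves a third rate, essentially $(\sum 1/Z_j)^{-1/2}$.

Earlier work covers related questions. Lockhart [12] shows that, apart from lattice parameters, a Galton–Watson trajectory allows consistent estimation of only the offspring mean and variance, and Braunsteins *et al.* [3] extend this to controlled branching processes. Both treat Markovian counts at fixed spacing. Duval [6] studies the loss of identifiability with the sampling rate for compound Poisson processes. Chen and Hyrien [4] determine when certain age-dependent processes have exactly the same population size distributions. Hoffmann and Olivier [7] and Boumezoued *et al.* [2] estimate age-dependent rates nonparametrically, but observe the ages. Closest to our problem, Olayé *et al.* [13] use the limit theory of Iksanov *et al.* [8] to fit gamma lifetimes to the fluctuations of replicated counts, and Baldassarri *et al.* [1] fit a parametric ergodic model with age groups to its totals. To our knowledge, neither the sampling threshold nor the nonparametric rate below has been found before.

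Section 2 introduces the model and attaches to every supercritical LBDP with $\mu>0$ an infinite-dimensional family of age-dependent *twins*. Their life expectancies fill the interval $(\omega^{-1}\log(\lambda/\mu),\infty)$. In Section 3 we show that, for any number of trajectories and any fixed observation times, the total variation distance between the censuses of a twin and of the LBDP is at most $C(\sum 1/\mathsf EZ_j)^{1/2}$. The constant depends only on bounds for the rates. A sum of the same form controls the error of the saddlepoint log-likelihood in [5, proof of Lemma 2]. Thus the large counts that make that approximation accurate also hide the lifetimes.

Section 4 gives the converse for one trajectory with non-increasing times between censuses. In a fixed uniform neighbourhood of an LBDP, and without smoothness assumptions, we recover both mortality and fertility from total counts at the optimal rate. This result is local: we do not prove identifiability among all age-dependent models. We also show that two wide classes of twins, which need not be near the LBDP, become distinguishable from it at the same threshold. Section 5 revisits the examples of [5]. The longer proofs are collected in Appendix A.

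## 2 Discretely observed age-dependent birth-and-death processes

In Kendall's model [10], individuals behave independently. An individual of age $a$ gives birth to single offspring at rate $b(a)$ and dies at rate $d(a)$, where $b$ and $d$ are measurable. The model $\theta=(b,d)$ is equivalently described by its survival and net reproduction functions
$$S(a)=\exp\Big(-\int_0^a d\Big),\qquad R(a)=\int_0^a bS .$$
The life expectancy is $\ell=\int_0^\infty S$, the reproduction number is $R_0=R(\infty)$, and $q$ denotes the probability that the line of a newborn dies out.

The growth rate $\omega$ solves $\int e^{-\omega a}\,\mathrm dR(a)=1$. The crude birth rate $\lambda$, stable age distribution $\pi$ and reproductive value $V$ are given by
$$\frac1\lambda=\int_0^\infty e^{-\omega a}S(a)\,\mathrm da,\qquad \pi(\mathrm da)=\lambda e^{-\omega a}S(a)\,\mathrm da,\qquad V(a)=\frac{e^{\omega a}}{S(a)}\int_a^\infty e^{-\omega s}\,\mathrm dR(s).$$
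Then $\pi(b)=\lambda$, and the crude death rate is $\mu:=\pi(d)=\lambda-\omega$. We put $\xi=\lambda+\mu$. Constant rates give the LBDP.

All models below satisfy, for some $\kappa\in(0,1)$,
$$\kappa\le b,d\le 1/\kappa,\qquad \omega\ge\kappa,\qquad b\ge\omega V. \tag{2.1}$$
In particular $V$ is bounded above and away from zero. Unless stated otherwise, constants $C$ and those implied by $\lesssim$ depend only on $\kappa$ and on the order of any moment involved.

The population starts with $Z_0\ge1$ individuals whose unobserved ages are independent with law $\pi$. Its size $Z(t)$ then has mean $m(t)=Z_0e^{\omega t}$. For bounded $\varphi$, let $Z^\varphi(t)$ be the sum of $\varphi$ over the ages of those alive at time $t$. Let $\mathcal M_t\varphi(a)=\mathsf E_aZ^\varphi(t)$, where $\mathsf E_a$ refers to one ancestor of age $a$. We have $\pi\mathcal M_t=e^{\omega t}\pi$ and $\mathcal M_tV=e^{\omega t}V$. We call $\varphi$ *centred* if $\pi(\varphi)=0$. We write $\mathcal F_t$ for the full history up to time $t$, write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and set
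$$G_\delta=\{Z(t)\ge\delta\, m(t)\text{ for all }t\ge0\}.$$

**Lemma 1.** *Assume (2.1).*

*(a) For bounded $\varphi$, we have $|\mathcal M_t\varphi-e^{\omega t}V\pi(\varphi)/\pi(V)|\lesssim\sup|\varphi|$.*

*(b) For $p\ge1$, centred $\varphi$ and $0\le u\le t$,*
$$\|Z(t)\|_p\lesssim m(t),\qquad \|Z^\varphi(t)\|_p\lesssim m(t)^{1/2}\sup|\varphi|,\qquad \|Z(t)-e^{\omega u}Z(t-u)\|_p\lesssim e^{\omega u/2}m(t)^{1/2}.$$

*(c) The survival probability is at least $1/C$, and $\mathsf P(G_{\delta_0}^c)\le C/Z_0$ for some $\delta_0=\delta_0(\kappa)>0$. For each $\eta>0$ there are $\delta>0$ and $t_\eta$, depending only on $\eta,\kappa,Z_0$, such that $\mathsf P\{Z(t_\eta)>0,\ G_\delta^c\}\le\eta$.*

Now fix $\lambda>\mu>0$ and $\omega=\lambda-\mu$. Take any $d$, bounded above and away from zero, whose lifetime $L$ satisfies the first of the equations
$$\mathsf E\,e^{-\omega L}=\mu/\lambda,\qquad b=d+\omega, \tag{2.2}$$
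and define $b$ by the second. Since $e^{-\omega a}b(a)S(a)=-\{e^{-\omega a}S(a)\}'$, this model has growth rate $\omega$, crude rates $\lambda$ and $\mu$, and $V\equiv1$. It therefore satisfies (2.1) for some $\kappa$. We call it a *twin* of the LBDP with rates $\lambda$ and $\mu$. Its lifetime distribution is subject to just one equation.

**Lemma 2.** *Every twin has $R_0=1+\omega\ell$, and the values of $\ell$ among the twins form the interval $(\omega^{-1}\log(\lambda/\mu),\infty)$. Moreover $q<\mu/\lambda$ unless $d=\mu$ almost everywhere.*

*Proof.* The first claim follows from $\int dS\,\mathrm da=1$, and the lower bound for $\ell$ follows from Jensen's inequality. The survival functions of twins form a convex set, so the values of $\ell$ form an interval. Let $d$ equal $x$ up to some age and $y$ afterwards, with $x$ and $y$ on opposite sides of $\mu$. By continuity that age can be chosen so that (2.2) holds. Then $\ell\to\omega^{-1}\log(\lambda/\mu)$ as $x\to0$ and $y\to\infty$, whereas $\ell\to\infty$ if $x=2\mu$ and $y\to0$.

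Given $L$, the number of offspring is Poisson with mean $\omega L-\log S(L)$, and $S(L)$ is uniform on $(0,1)$. Put $p=\omega/\lambda$. By Hölder's inequality, the offspring generating function at $1-p=\mu/\lambda$ equals
$$\mathsf E\{S(L)e^{-\omega L}\}^p\le\{\mathsf ES(L)^{p/(1-p)}\}^{1-p}(\mathsf Ee^{-\omega L})^p=\mu/\lambda .$$
Equality requires $S(a)=e^{-\mu a}$, and strict inequality implies $q<\mu/\lambda$. $\square$

## 3 Information in the censuses

In this section $\mathsf P$ refers to a twin, $\mathsf Q$ to its LBDP, and $\varepsilon=\sup|d-\mu|$. The main step concerns a single transition. We write $H^2=\sum_z\{p(z)^{1/2}-p'(z)^{1/2}\}^2$ for the squared Hellinger distance between mass functions $p$ and $p'$.

**Lemma 3.** *There is $\tau_*=\tau_*(\kappa)>0$ with the following property. If $\tau\le\tau_*$ and the population starts from $k\ge1$ individuals of ages $a_1,\ldots,a_k$, then the laws of $Z(\tau)$ under the two models satisfy*
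$$H^2\lesssim\min\Big(\tau,\frac1k\Big)\Big[\varepsilon^2+\frac1k\Big\{\sum_{i=1}^k\chi_\tau(a_i)\Big\}^2\Big],\qquad \chi_\tau=\frac1\tau\int_0^\tau e^{2\omega(\tau-v)}\mathcal M_v(d-\mu)\,\mathrm dv .$$

The function $\chi_\tau$ is centred, so the square bracket is typically of order $\varepsilon^2$. The bound is uniform in $k\tau$, and covers intervals with very few events as well as intervals with very many.

Suppose that $M$ independent trajectories, with means $m_i(t)=Z_{i,0}e^{\omega t}$, are counted at deterministic times $0=t_{i,0}<t_{i,1}<\cdots$, finitely or infinitely often. Define the *effective sample size*
$$n=\sum_{i=1}^M\sum_j\min\{t_{i,j+1}-t_{i,j},\ 1/m_i(t_{i,j})\}, \tag{3.1}$$
and let $G_\delta$ now require its inequality for every trajectory.

**Theorem 1.** *For every twin, every $\delta\in(0,1]$ and every event $A$ determined by the censuses,*
$$\mathsf P(A\cap G_\delta)\le\mathsf Q(A)+C\varepsilon\,\delta^{-1}n^{1/2}. \tag{3.2}$$
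*Consequently*
$$\sup_A|\mathsf P(A)-\mathsf Q(A)|\le C\Big\{\sum_{i,j}\frac1{m_i(t_{i,j})}\Big\}^{1/2}. \tag{3.3}$$

For a common initial size $Z_0$ and spacing $\Delta t$, the sum in (3.3) is at most $M/\{Z_0(1-e^{-\omega\Delta t})\}$, however long observation continues. If $M/Z_0\to0$, no test of the LBDP against a fixed twin has asymptotic power above its size.

**Theorem 2.** *Let one trajectory be counted at times $t_j\to\infty$. If $n<\infty$, and in particular if $\sum_je^{-\omega t_j}<\infty$, then the law of the entire census sequence under any twin is absolutely continuous with respect to its law under the LBDP.*

*Proof.* Let $\mathsf Q(A)=0$. Let $\mathsf Q_J$ be the law that follows $\mathsf P$ up to the $J$th census and uses the LBDP transitions afterwards. Every finite history that is possible under $\mathsf P$ is possible under $\mathsf Q$, so $\mathsf Q_J(A)=0$. The proof of (3.2) applies to $\mathsf P$ and $\mathsf Q_J$, with no contribution from the first $J$ transitions. Letting $J\to\infty$ gives $\mathsf P(A\cap G_\delta)=0$. By Lemma 1(c), the events $G_\delta$ exhaust the survival event up to a null set. Finally, there are countably many possible sequences ending in extinction, and each has positive $\mathsf Q$-probability, so none lies in $A$. $\square$

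Hence any statistic that converges in probability under the LBDP has the same limit under every twin. In particular, every estimator of life expectancy that is consistent for the LBDP converges on survival to $1/\mu$, wherever the true value lies in the interval of Lemma 2.

## 4 Estimation from frequent censuses

We now take $M=1$, fix $Z_0$, and suppose that $t_j\to\infty$ and that the spacings $\tau_j=t_{j+1}-t_j$ are non-increasing. The data are $Z_j=Z(t_j)$ for $0\le j\le N$. We write $T=t_N$, $m_j=m(t_j)$ and
$$n=n_N=\sum_{j<N}\min(\tau_j,1/m_j).$$
Constants in this section and its proofs may also depend on $Z_0$ and $\tau_0$. Consistency means convergence in probability conditionally on $Z_N>0$.

For these designs,
$$n_N\to\infty\quad\Longleftrightarrow\quad\sum_je^{-\omega t_j}=\infty. \tag{4.1}$$
This is clear if $\tau_j<1/m_j$ only finitely often. Otherwise both series diverge, because for each such $j$ the censuses in $[t_j,t_j+1]$ contribute at least $e^{-\omega}$ to $n$.

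The drift of the count is $\omega Z+Z^{\varphi_1}$ and its variance rate is $\xi Z+Z^{\varphi_2}$, where
$$\varphi_1=b-d-\omega,\qquad\varphi_2=b+d-\xi$$
are centred. We extract the two small age-dependent terms by correlating increments and squared increments with past growth. The second correlation resembles the leverage statistics of financial econometrics [15], and our measure of past growth is the residual used in [13].

For $T\ge1$ and $Z_N>0$, let $t^-$ be the last census time not after $T-1$. Let $\hat\omega$ be $\log\{Z_N/Z(t^-)\}/(T-t^-)$ rounded to a nearest multiple of $2^{-\lfloor\log_4Z_N\rfloor}$. The rounding is Le Cam's discretisation device [14, Section 5.7]. For $u\ge0$, let $u_j$ be the largest number in $[0,u]$ such that $t_j-u_j$ is a census time. Set
$$r_j=Z_{j+1}-e^{\hat\omega\tau_j}Z_j,\qquad I_j(u)=Z_j-e^{\hat\omega u_j}Z(t_j-u_j),$$
$$w_j=\min(\tau_j,e^{-\hat\omega t_j}),\qquad v_j=w_je^{-\hat\omega t_j}.$$
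With sums over $j<N$, define
$$\hat\xi=\frac{\sum w_je^{-\hat\omega t_j/2}r_j^2/\tau_j}{\sum w_je^{-\hat\omega t_j/2}Z_j},\qquad \hat c_1(u)=\frac{\sum v_jI_j(u)\,r_j/\tau_j}{\sum v_jZ_j},\qquad \hat c_2(u)=\frac{\sum v_jI_j(u)(r_j^2/\tau_j-\hat\xi Z_j)}{\sum v_jZ_j}.$$

To describe the limits, put, for centred $\varphi$,
$$X_\varphi(u)=\int_0^u\mathcal M_s\varphi(0)\,\mathrm ds,\qquad Y_\varphi(u)=\int_0^u\pi(b\,\mathcal M_s\varphi)\,\mathrm ds .$$
These functions are Lipschitz by Lemma 1(a). Let
$$\Lambda(F,F_1)(u)=\int_0^\infty e^{-\omega r}\{F(r+u)-F(r)\}\,\mathrm dF_1(r),$$
$$c_\varphi=\lambda X_\varphi+Y_\varphi+\Lambda(X_\varphi,Y_{\varphi_1})+\Lambda(Y_\varphi,X_{\varphi_1}), \tag{4.2}$$
and write $c_i=c_{\varphi_i}$. Errors are measured in the norm $\|f\|^2=\int_0^\infty e^{-2\gamma u}f(u)^2\,\mathrm du$.

**Lemma 4.** *Conditionally on $Z_N>0$, and uniformly over models satisfying (2.1) and $\gamma\ge\omega/2+\kappa$,*
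$$|\hat\omega-\omega|+|\hat\xi-\xi|+\|\hat c_1-c_1\|+\|\hat c_2-c_2\|=O_p(n^{-1/2}). \tag{4.3}$$

Near an LBDP, these four quantities determine the model. Fix $\lambda_0>\mu_0>0$, put $\omega_0=\lambda_0-\mu_0$ and $\gamma=3\omega_0/4$, and let
$$\mathcal U=\{(b,d):\ \sup|b-\lambda_0|\le\varepsilon_0,\ \sup|d-\mu_0|\le\varepsilon_0\}.$$
Here $b$ and $d$ vary independently. On $\mathcal U$ we have $|\omega-\omega_0|\le2\varepsilon_0$ and $V=1+O(\varepsilon_0)$. For small $\varepsilon_0$, therefore, (2.1) and $\omega/2+\kappa\le\gamma\le\omega-\kappa$ hold with $\kappa=\kappa(\lambda_0,\mu_0)$.

**Lemma 5.** *If $\varepsilon_0$ is sufficiently small, then any two models $\theta,\bar\theta\in\mathcal U$ satisfy*
$$\|S-\bar S\|+\|R-\bar R\|\lesssim|\omega-\bar\omega|+|\xi-\bar\xi|+\|c_1-\bar c_1\|+\|c_2-\bar c_2\| .$$

Let $\hat\theta$ minimise the left side of (4.3) over $\theta\in\mathcal U$, to within $1/T$. It can be chosen measurably from a countable subset whose values of $(\omega,\xi,c_1,c_2)$ are dense among those of $\mathcal U$. Write $\hat S$ and $\hat R$ for its survival and net reproduction functions.

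**Theorem 3.** *Let $\varepsilon_0>0$ be sufficiently small in terms of $\lambda_0$ and $\mu_0$. Let one trajectory be counted at times $t_j\to\infty$ with non-increasing spacings, and let $n$ be computed at the true growth rate.*

*(a) The estimator $\hat\theta$ satisfies*
$$\lim_{x\to\infty}\limsup_{N\to\infty}\sup_{\theta\in\mathcal U}\mathsf P_\theta\big(\|\hat S-S\|+\|\hat R-R\|>xn^{-1/2}\ \big|\ Z_N>0\big)=0 .$$

*(b) There is $c>0$ such that, for every $N\ge1$ and every estimator $\check S$,*
$$\sup_{\theta\in\mathcal U}\mathsf P_\theta\big(\|\check S-S\|>cn^{-1/2}\ \big|\ Z_N>0\big)\ge c .$$
*The same lower bound holds for estimators of $\ell$ and of $R_0$.*

*(c) At every $\theta\in\mathcal U$ with $\sum_je^{-\omega t_j}=\infty$, the estimators of $S,R,\ell,R_0$ and $q$ obtained from $\hat\theta$ are consistent. If $\sum_je^{-\omega_0t_j}<\infty$, none of these five quantities has an estimator that is consistent at all $\theta\in\mathcal U$ with growth rate $\omega_0$.*

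*Proof.* Part (a) follows from Lemmas 4 and 5 and the triangle inequality, since $n_1\le n\le T$.

For (b), choose a smooth, compactly supported $g$ on $(0,\infty)$ with $\int e^{-\lambda_0a}g=0$ and $\int e^{-\mu_0a}g\ne0$. For small $h>0$, the survival function $e^{-\mu_0a}\{1+hg(a)\}$ defines a twin $\theta_h\in\mathcal U$ of the LBDP $\theta_0$, with $\sup|d-\mu_0|\lesssim h$. Each of $S,\ell,R_0$ differs between $\theta_h$ and $\theta_0$ by at least $3c'h$, for some $c'>0$.

By Lemma 1(c), there are $\delta,p>0$ with $\mathsf P_\theta(G_\delta)\ge2p$ on $\mathcal U$. Take $h$ to be so small a multiple of $n^{-1/2}$ that the last term of (3.2) is at most $p$. Let $A$ be the event that $Z_N>0$ and the estimator is within $c'h$ of its target under $\theta_h$. Then
$$\mathsf P_{\theta_h}(Z_N>0,\,A^c)+\mathsf P_{\theta_0}(A)\ge\mathsf P_{\theta_h}(G_\delta)-p\ge p .$$
Both events on the left entail $Z_N>0$ and an error greater than $c'h$, which proves (b).

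For (c), note that $S$ and $R$ are uniformly Lipschitz on $\mathcal U$, so convergence in norm implies locally uniform convergence. The tails $S(a)$ and $R_0-R(a)$ are uniformly exponentially small, so $\ell$ and $R_0$ converge too. The offspring generating function
$$-\int_0^\infty\exp\Big\{-(1-s)\int_0^a\mathrm dR/S\Big\}\,\mathrm dS(a)$$
converges pointwise, and hence so does the point $q\in(0,1)$ at which it crosses the diagonal. Consistency thus follows from (a) and (4.1). For the last assertion apply Theorem 2 to a fixed $\theta_h$. All five quantities differ from those of $\theta_0$, by construction and Lemma 2. $\square$

For example, if $\tau_j=t_j^{\beta}e^{-\omega t_j}$ for large $j$, then (4.1) holds exactly when $\beta\le1$. At the boundary the population must be counted about once in every $\log Z(t)$ births and deaths.

The threshold in Theorem 2 is also sharp for many twins far from the LBDP.

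**Theorem 4.** *Consider a twin for which $d$ is not almost everywhere constant. Suppose either that $d\le\lambda+\mu$, or that $d$ is continuous and $d(0)\ge\mu$. If the spacings are non-increasing, $t_j\to\infty$ and $\sum_je^{-\omega t_j}=\infty$, then the census laws of the twin and the LBDP are mutually singular on the survival event.*

*Proof.* The LBDP has $c_2=0$. By Lemma 4 and passage to an almost surely convergent subsequence, it suffices to show that the twin has $c_2\ne0$. Here $\varphi_1=0$ and $\varphi_2=2(d-\mu)$, so (4.2) gives
$$c_2'(u)=\nu(\mathcal M_u\varphi_2),\qquad \nu(f):=\lambda f(0)-\pi\{(\xi-d)f\}.$$
If $d$ is continuous and $d(0)\ge\mu$, then $c_2'(0+)=2\lambda\{d(0)-\mu\}+2\pi\{(d-\mu)^2\}>0$.

Now let $d\le\xi$, and suppose that $c_2=0$. Since $\nu(1)=0$, $\mathcal M_u1=e^{\omega u}$ and $b=\lambda+\varphi_2/2$, we have $\nu(\mathcal M_u1)=0$ for all $u$ and $\nu(\mathcal M_ub)=0$ for almost all $u$. Applying $\nu$ to
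$$\mathcal M_u1(a)=\frac{S(a+u)}{S(a)}+\int_0^u\mathcal M_sb(a)\,S(u-s)\,\mathrm ds$$
gives
$$S(u)=\int_0^\infty S(u+a)\,e^{-\omega a}\{\xi-d(a)\}\,\mathrm da .$$
By the theorem of Lau and Rao [11], a positive continuous function satisfying $S(u)=\int_0^\infty S(u+a)f(a)\,\mathrm da$ for all $u\ge0$, with $f\ge0$ integrable, is an exponential function. Thus $d$ is almost everywhere constant, a contradiction. $\square$

The order of (3.3) is also right for replicated populations. Take a twin of the second kind in Theorem 4, with $Z_0=1$. The first two moments of $Z(t)$ satisfy the same differential equations as for the LBDP. The equation for the third has the extra term $3\mathsf E\{Z(t)Z^{\varphi_2}(t)\}=3e^{\omega t}c_2(t)$, by (A.4), and this is positive for small $t$. Fix such a $t$ and start from $Z_0$ individuals. The standardised counts then have bounded sixth moments, and third moments differing by a positive multiple of $Z_0^{-1/2}$. One census of each of $M$ populations therefore separates the models if $M/Z_0\to\infty$.

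## 5 Applications

We take the maximum likelihood estimates tabulated in [5] as the crude rates of its three examples. Each consists of one equally spaced series, so Theorem 2 applies however long the series is continued. Table 1 compares the LBDP values with the ranges from Lemma 2.

| Population (time unit) | $\lambda$ | $\mu$ | $\ell$, LBDP | $\ell$, twins | $R_0$, LBDP | $R_0$, twins |
|---|---|---|---|---|---|---|
| Black robin (year) | 0.318 | 0.190 | 5.26 | $(4.02,\infty)$ | 1.67 | $(1.52,\infty)$ |
| Whooping crane (year) | 0.193 | 0.149 | 6.71 | $(5.88,\infty)$ | 1.30 | $(1.26,\infty)$ |
| H1N1 influenza (day) | 0.841 | 0.658 | 1.52 | $(1.34,\infty)$ | 1.28 | $(1.25,\infty)$ |

*Table 1: Life expectancies and reproduction numbers of the fitted LBDPs and of their twins.*

Simple life histories already give large differences. For the black robin, a death rate of about $0.696$ in the first year and $0.05$ afterwards defines a twin with $\ell\approx10.7$ years and $R_0\approx2.37$. Under that model, any estimators based on annual counts and consistent for the LBDP converge on survival to $5.26$ years and $1.67$. We have not evaluated the constant in Theorem 1, so these statements concern limits, not the power of a test on the observed series.

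## Appendix A: Proofs of theorems

*Proof of Lemma 1.* (a) The generator of $\mathcal M_t$ is $\varphi'+b\varphi(0)-d\varphi$. Also $V'=(\omega+d)V-b$ and $V(0)=1$. Hence $\psi\mapsto e^{-\omega t}V^{-1}\mathcal M_t(V\psi)$ is the semigroup of an age that increases at unit speed and is reset to zero at rate $b/V\ge\omega$. Its stationary law is $V\pi/\pi(V)$. As in [7], two copies can be coupled by a common reset at rate $\omega$. The distance to stationarity is therefore at most $e^{-\omega t}$, and taking $\psi=\varphi/V$ proves (a).

(b) The martingale $W(t)=e^{-\omega t}Z^V(t)$ has locally finite variation. It jumps only at births and deaths, by at most $Ce^{-\omega t}$. Suppose that $\|Z(t)\|_p\lesssim m(t)$, as is true for $p=1$. By comparison with independent Yule processes, the number of births and deaths in $[t,t+1]$ then has $L^p$ norm at most $Cm(t)$. The Burkholder–Davis–Gundy inequality gives
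$$\|W(t)-W(s)\|_{2p}\lesssim(Z_0e^{-\omega s})^{1/2},\qquad s\le t. \tag{A.1}$$
Thus $\|Z(t)\|_{2p}\lesssim m(t)$, and by induction both bounds hold for all $p$.

For centred $\varphi$ with $|\varphi|\le1$, consider the martingale $s\mapsto Z^{\mathcal M_{t-s}\varphi}(s)$ on $[0,t]$. It has finite variation, and by (a) it has bounded jumps and starts at a sum of $Z_0$ independent, centred, bounded variables. The same inequality gives the second bound. The third follows from the second and (A.1), because $1-V/\pi(V)$ is centred.

(c) Suppose that $k$ individuals are alive at a stopping time $\sigma$. Then $W(\sigma)\ge ke^{-\omega\sigma}/C$, while the subsequent increment of $W$ has conditional variance at most $Cke^{-2\omega\sigma}$. By Doob's inequality, $Z(t)\ge\delta_0ke^{\omega(t-\sigma)}$ for all $t\ge\sigma$ with conditional probability at least $1-C/k$. Taking $\sigma=0$ bounds $\mathsf P(G_{\delta_0}^c)$.

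For the other claims take $k$ large, and let $\sigma$ be the first time that $Z$ is zero or at least $k$. From any non-empty state, size $k$ or more is reached within unit time with probability bounded below in terms of $k$ and $\kappa$. This bounds the survival probability below, and gives $\mathsf P(\sigma>t_\eta)\le\eta/2$ for a suitable $t_\eta$. It remains to take $C/k\le\eta/2$ and $\delta=\min(\delta_0,1)e^{-t_\eta/\kappa}/Z_0$. $\square$

*Proof of Lemma 3.* We interpolate between the two laws. The score along the path is then written as the conditional expectation of a degenerate $U$-statistic, whose variance is small.

**Part 1.** Let $f_i$ be the generating function of $Z(\tau)$ for the twin started from age $a_i$, and let $f$ be that for the LBDP started from one individual. For $\alpha\in[0,1]$, put
$$F_i(s)=(1-\alpha)f(s)+\alpha f_i(s)=\sum_yF_{i,y}s^y .$$
Let $Y_1,\ldots,Y_k$ be independent with these generating functions. All have mean $e^{\omega\tau}$.

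Comparison with a Yule process, and consideration of paths with only births or with one death, give for small $\tau$ and $y\ge1$
$$\frac{\kappa\tau}2\le F_{i,0}\le\frac\tau\kappa,\qquad \frac12\Big(\frac{\kappa\tau}2\Big)^{y-1}\le F_{i,y}\le\Pr(Y_i\ge y)\le\Big(\frac\tau\kappa\Big)^{y-1}. \tag{A.2}$$
Let $\rho=\kappa/(8\tau)$, which we may assume exceeds one, and set
$$\Gamma_i(s)=\frac{F_i(s)-1}{s-1}=\sum_{y\ge0}\Pr(Y_i>y)s^y .$$
On the disc $|s|\le\rho$, (A.2) gives $|F_i|\le3\rho$ and $|\Gamma_i-1|\le1/2$. Also $\Gamma_i(1)=e^{\omega\tau}$. The same two bounds hold for the LBDP generating function $g_v(s)$ at time $\tau-v$.

The total birth and death rates of the twin are $\lambda Z+Z^{d-\mu}$ and $\mu Z+Z^{d-\mu}$. Apply Dynkin's formula to $g_v(s)^{Z(v)}$, for $s\in[0,1]$. The backward equation for $g_v$ cancels the terms in $\lambda$ and $\mu$, leaving
$$f_i-f=(s-1)^2\eta_i,\qquad \eta_i(s)=\int_0^\tau\mathsf E_{a_i}\big\{Z^{d-\mu}(v)\,g_v(s)^{Z(v)-1}\big\}\Big\{\frac{g_v(s)-1}{s-1}\Big\}^2\mathrm dv .$$
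Since $|Z^{d-\mu}|\le\varepsilon Z$, the expectation is bounded on the disc by $\varepsilon\sum_yy(3/8)^{y-1}$. Thus $\eta_i$ is analytic there, with
$$|\eta_i|\lesssim\varepsilon\tau,\qquad \eta_i(1)=\tau\chi_\tau(a_i).$$

**Part 2.** For a power series $A(s)=\sum_yA_ys^y$, define the random variable $\langle A\rangle_i=A_{Y_i}/F_{i,Y_i}$. Then
$$\mathsf E\{\langle A\rangle_is^{Y_i}\}=A(s),\qquad \mathsf E\langle A\rangle_i^2=\sum_yA_y^2/F_{i,y}.$$
Put
$$B_i=\langle s\eta_i\rangle_i,\qquad B_{ij}=\langle\eta_iF_j/\Gamma_j\rangle_i,\qquad U_j=\langle(s-1)F_j\rangle_j,\qquad D_j=\langle F_j-1\rangle_j .$$
The variables $U_j$ and $D_j$ have mean zero, whereas $\mathsf EB_i=\eta_i(1)$ and $\mathsf EB_{ij}=e^{-\omega\tau}\eta_i(1)$.

The series defining $B_i$ and $B_{ij}$ have constant terms $O(\varepsilon\tau^2)$. By Cauchy's estimate their $y$th coefficients are $O(\varepsilon\tau\rho^{1-y})$ for $y\ge1$. Moreover $\mathsf ED_j^2\le1/F_{j,0}$ and $\mathsf EU_j^2\le\sum_{y\ge1}F_{j,y-1}^2/F_{j,y}$. Summing geometric series with the help of (A.2), we find for small $\tau$ that
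$$\mathsf EB_i^2+\mathsf EB_{ij}^2\lesssim\varepsilon^2\tau^2,\qquad \mathsf EU_j^2+\mathsf ED_j^2\lesssim1/\tau. \tag{A.3}$$

Because $F_j-1=(s-1)\Gamma_j$, we have the identities
$$(f_i-f)F_j=(s\eta_i)\cdot(s-1)F_j-(\eta_iF_j/\Gamma_j)\cdot(F_j-1),$$
$$(f_i-f)F_jF_l=(\eta_iF_j/\Gamma_j)\cdot(F_j-1)\cdot(s-1)F_l .$$
With sums over distinct indices, define, for $k\ge2$ and $k\ge3$ respectively,
$$T_2=\frac1{k-1}\sum_{i,j}(B_iU_j-B_{ij}D_j),\qquad T_3=\frac1{(k-1)(k-2)}\sum_{i,j,l}B_{ij}D_jU_l .$$
By independence and the two identities,
$$\mathsf E(T_rs^{Y_1+\cdots+Y_k})=\sum_i(f_i-f)\prod_{j\ne i}F_j=\partial_\alpha\prod_iF_i,\qquad r=2,3 .$$
The mass function $p_\alpha$ of $\sum Y_i$ therefore satisfies $\partial_\alpha p_\alpha(z)=\mathsf E(T_r;\sum Y_i=z)$. Two applications of the Cauchy–Schwarz inequality give
$$H^2\le\frac14\int_0^1\sum_z\frac{\{\partial_\alpha p_\alpha(z)\}^2}{p_\alpha(z)}\,\mathrm d\alpha\le\frac14\sup_\alpha\mathsf ET_r^2 .$$

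Split each $B$ into its mean and a centred variable. Products of centred variables over different sets of indices are orthogonal, as in Hoeffding's decomposition [14, Chapter 11]. Write $\Sigma=\sum_i\chi_\tau(a_i)$, and note that omitting one or two terms changes $\Sigma$ by $O(\varepsilon)$. Then (A.3) gives
$$\mathsf ET_2^2\lesssim\frac1{k^2}\Big\{k^2\frac{\varepsilon^2\tau^2}{\tau}+k\frac{\tau^2(\Sigma^2+\varepsilon^2)}{\tau}\Big\}\lesssim\tau\Big(\varepsilon^2+\frac{\Sigma^2}k\Big),$$
$$\mathsf ET_3^2\lesssim\frac1{k^4}\Big\{k^3\frac{\varepsilon^2\tau^2}{\tau^2}+k^2\frac{\tau^2(\Sigma^2+\varepsilon^2)}{\tau^2}\Big\}\lesssim\frac1k\Big(\varepsilon^2+\frac{\Sigma^2}k\Big).$$
This proves the lemma for $k\ge3$, and also for $k=2$ since $\tau\le1/2$. For $k=1$, use $T_1=\langle(s-1)^2\eta_1\rangle_1$. The $y$th coefficient of its series is $O(\varepsilon\tau\rho^{-\max(y-2,0)})$, so $\mathsf ET_1^2\lesssim\varepsilon^2\tau$. $\square$

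*Proof of Theorem 1.* Split every interval longer than $\tau_*$ into pieces of lengths between $\tau_*/2$ and $\tau_*$, and add censuses at the new times. This enlarges the class of events. It increases $n$ by at most a constant factor, since $1/m_i(t)$ is at most one and decreases geometrically. By approximating $A$ with cylinder events, we may also assume that there are finitely many transitions.

List the transitions one trajectory after another. Let $L_j$ be the likelihood ratio of $\mathsf Q$ to $\mathsf P$ for the first $j$ of them. Let $h_j$ be the Hellinger distance between the two conditional laws of the next transition, given the counts so far. We use a stopping argument of the kind developed in [9]. Let $\sigma$ be the first $j$ at which $L_j>4$, or the next transition starts from a count below $\delta$ times its mean, or the list ends.

Under $\mathsf P$, the conditional mean of $L_{j+1}^{1/2}$ is $L_j^{1/2}(1-h_j^2/2)$. Hence
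$$\mathsf E(L_\sigma^{1/2}-1)^2=\mathsf E\sum_{j<\sigma}L_j^{1/2}h_j^2\le2\,\mathsf E\sum_{j<\sigma}h_j^2 .$$
The conditional law under $\mathsf P$ is a mixture over the hidden ages, and $H^2$ is convex. For a transition from $t$ to $t+\tau$ in a trajectory with mean $m$, Lemmas 3 and 1 thus give
$$\mathsf E(h_j^2;\,j<\sigma)\lesssim\frac{\min\{\tau,1/m(t)\}}{\delta}\Big[\varepsilon^2+\frac{\mathsf EZ^{\chi_\tau}(t)^2}{\delta m(t)}\Big]\lesssim\frac{\varepsilon^2}{\delta^2}\min\{\tau,1/m(t)\}.$$
Here we used that $\chi_\tau$ is centred and $|\chi_\tau|\lesssim\varepsilon$.

On $G_\delta\cap\{L_\sigma\le4\}$, the time $\sigma$ is the end of the list. Therefore
$$\mathsf P(A\cap G_\delta)-\mathsf Q(A)\le\mathsf P(L_\sigma>4)+\mathsf E(1-L_\sigma)_+\le2\,\mathsf E|L_\sigma^{1/2}-1|\lesssim\varepsilon\delta^{-1}n^{1/2},$$
which is (3.2).

The sum in (3.3) is at least as large as each of $n$ and $\sum_i1/Z_{i,0}$, and we may assume it is at most one. Taking $\delta=\delta_0$ and using Lemma 1(c) proves (3.3). $\square$

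*Proof of Lemma 4.* We first identify $c_\varphi$ as a covariance. We then expand the increments and bound the resulting sums.

**Part 1.** Classifying pairs of distinct individuals by the birth at which their ancestral lines separate gives the many-to-two formula
$$\mathsf E_a\{Z^\varphi(t)Z(t)\}=\mathcal M_t\varphi(a)+\int_0^t\mathcal M_{t-s}\big[b\{\mathcal M_s\varphi(0)\,\mathcal M_s1+\mathcal M_s1(0)\,\mathcal M_s\varphi\}\big](a)\,\mathrm ds. \tag{A.4}$$
Let $\varphi$ be centred, with $|\varphi|\lesssim1$. For $u\le t$, put $I(t,u)=Z(t)-e^{\omega u}Z(t-u)$ and
$$\psi_s=\mathcal M_s1-\mathbf 1_{\{s\ge u\}}e^{\omega u}\mathcal M_{s-u}1,\qquad K_s=b\{\mathcal M_s\varphi(0)\,\psi_s+\psi_s(0)\,\mathcal M_s\varphi\}.$$
By Lemma 1(a), $|\psi_s|+|K_s|\lesssim e^{\omega u}$. Applying (A.4) to $(\varphi,t)$ and to $(\mathcal M_u\varphi,t-u)$ gives
$$\mathsf E_a\{Z^\varphi(t)I(t,u)\}=(1-e^{\omega u})\mathcal M_t\varphi(a)+\int_0^t\mathcal M_{t-s}K_s(a)\,\mathrm ds .$$

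Since $\partial_s\mathcal M_s1=\mathcal M_s(b-d)$, we have
$$e^{-\omega s}\psi_s=\mathbf 1_{\{s<u\}}+\int_{(s-u)_+}^se^{-\omega r}\mathcal M_r\varphi_1\,\mathrm dr .$$
Fubini's theorem and (4.2) then show that $\int_0^\infty e^{-\omega s}\pi(K_s)\,\mathrm ds=c_\varphi(u)$. Lemma 1(a) also gives $\mathcal M_{t-s}K_s=e^{-\omega s}\pi(K_s)\mathcal M_t1+O(e^{\omega u})$. Consequently, uniformly in $a$,
$$\mathsf E_a\{Z^\varphi(t)I(t,u)\}=c_\varphi(u)\,\mathcal M_t1(a)+O\{(1+t)e^{\omega u}\}. \tag{A.5}$$

Define
$$J(t,u,\varphi)=e^{-\omega t}\{Z^\varphi(t)I(t,u)-c_\varphi(u)Z(t)\}.$$
Let $r=t-s\ge u$. The individuals alive at time $s$ have independent progenies, so by (A.5),
$$e^{\omega t}\,\mathsf E(J\mid\mathcal F_s)=Z^{\mathcal M_r\varphi}(s)\,Z^{\psi_r}(s)+O\{(1+r)e^{\omega u}Z(s)\}.$$
Both $\mathcal M_r\varphi$ and $\psi_r$ are centred. Lemma 1(b) therefore yields
$$\|J\|_2\lesssim e^{\omega u/2},\qquad\|\mathsf E(J\mid\mathcal F_s)\|_2\lesssim(1+t-s)e^{-\omega(t-s-u)}\quad(s\le t-u). \tag{A.6}$$

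**Part 2.** By Lemma 1(c), it suffices to prove (4.3) on $G_\delta$, for each fixed $\delta$. By Lemma 1(b), outside a further event of arbitrarily small probability, $Z_N/m_N$ is bounded above and below and
$$|\hat\omega-\omega|\lesssim e^{-\omega T/2}\lesssim n^{-1/2}. \tag{A.7}$$
Constants may now depend on $\delta$ and on that probability. Because of the rounding, $\hat\omega$ then belongs to a deterministic set of bounded cardinality. By a union bound, we may treat $\hat\omega$ as a deterministic number satisfying (A.7). The moments below are computed without restricting to any event.

The weights are now deterministic, with $\sum w_j\asymp n$ and $v_j\asymp w_j/m_j$. Those in any unit time interval have bounded sum. By Lemma 1(b),
$$\|I_j(u)-I(t_j,u_j)\|_4\lesssim u\,m_je^{-\omega T/2},\qquad\|I_j(u)\|_4\lesssim e^{\omega u/2}m_j^{1/2}. \tag{A.8}$$

For $i=1,2$, define the bounded centred functions $\varphi_{ij}=\tau_j^{-1}\int_0^{\tau_j}\mathcal M_s\varphi_i\,\mathrm ds$. For $\tau=\tau_j$, uniformly in age,
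$$\mathcal M_\tau1-e^{\omega\tau}=\int_0^\tau e^{\omega(\tau-s)}\mathcal M_s\varphi_1\,\mathrm ds=\tau\varphi_{1j}+O(\tau^2),$$
$$\mathsf{Var}_aZ(\tau)=\int_0^\tau\mathcal M_s(b+d)(a)\,\mathrm ds+O(\tau^2)=\tau\{\xi+\varphi_{2j}(a)\}+O(\tau^2).$$
The second line holds because the martingale $\mathsf E_a\{Z(\tau)\mid\mathcal F_s\}$ jumps by $\pm1+O(\tau)$ at each birth or death. The fourth central moment of $Z(\tau)$ under $\mathsf E_a$ is $O(\tau)$, by comparison with a Yule process. The function in the first line is centred, so (A.7) and Lemma 1(b) give $\|\mathsf E(r_j\mid\mathcal F_{t_j})\|_p\lesssim\tau_jm_j^{1/2}$.

Put $U_{1j}=r_j/\tau_j$ and $U_{2j}=r_j^2/\tau_j-\xi Z_j$. Summing over the individuals alive at $t_j$, we obtain
$$U_{ij}=Z^{\varphi_{ij}}(t_j)+\rho_{ij}+D_{ij},\qquad \mathsf E(D_{ij}\mid\mathcal F_{t_j})=0,$$
where
$$\|\rho_{ij}\|_4\lesssim m_j(\tau_j+e^{-\omega T/2}),\qquad\|\mathsf E(D_{ij}^2\mid\mathcal F_{t_j})\|_2\lesssim\frac{m_j}{\tau_j}+m_j^2\lesssim\frac{m_j}{w_j}. \tag{A.9}$$
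We shall also use
$$\sum w_jm_j^{1/2}(\tau_j+e^{-\omega T/2})\lesssim\sum\tau_jm_j^{-1/2}+e^{-\omega T/2}\sum\tau_jm_j^{1/2}\lesssim1. \tag{A.10}$$

**Part 3.** Write $\sum v_j\{I_j(u)U_{ij}-c_i(u)Z_j\}=A_1+A_2+A_3+A_4$, where
$$A_1=\sum v_jI_j(u)D_{ij},\qquad A_2=\sum v_j\big[I_j(u)\rho_{ij}+\{I_j(u)-I(t_j,u_j)\}Z^{\varphi_{ij}}(t_j)\big],$$
$$A_3=\sum v_je^{\omega t_j}J(t_j,u_j,\varphi_{ij}),\qquad A_4=\sum v_jZ_j\{c_{\varphi_{ij}}(u_j)-c_i(u)\}.$$
The terms of $A_1$ are martingale differences, so (A.8) and (A.9) give $\mathsf EA_1^2\lesssim ne^{\omega u}$. By (A.8)–(A.10), $\mathsf EA_2^2\lesssim e^{\omega u}$. In $\mathsf EA_3^2$, use the first bound of (A.6) for pairs of censuses at most $u$ apart, and both bounds for the other pairs. This gives $\mathsf EA_3^2\lesssim n(1+u)e^{\omega u}$.

For $A_4$, note that $X_{\mathcal M_s\varphi}(u)=X_\varphi(u+s)-X_\varphi(s)$, and likewise for $Y$. By (4.2),
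$$|c_{\varphi_{ij}}(u_j)-c_i(u)|\lesssim\tau_j+(u-u_j).$$
We have $\sum w_j\tau_j\lesssim1$, and we claim that $\sum w_j(u-u_j)\lesssim(1+u)^2$. The terms with $t_j<u$ satisfy this bound. For the others, $u-u_j$ is at most the length of the census interval containing $t_j-u$. Let block $l$ be the union of the census intervals with lengths in $(2^{-l-1}\tau_0,2^{-l}\tau_0]$. Each block is a time interval, because the spacings are monotone. Suppose that $t_j-u$ lies in block $l$. If $t_j$ does too, then $u-u_j\le2\tau_j$. Otherwise $t_j$ lies within $u$ of the end of that block, and all such terms together contribute at most $C2^{-l}(1+u)$. Summing over $l$ proves the claim, so $\|A_4\|_2\lesssim(1+u)^2$.

Since $n$ is bounded below and $2\gamma\ge\omega+2\kappa$, integration over $u$ now gives
$$\mathsf E\Big\|\sum v_j(I_jU_{ij}-c_iZ_j)\Big\|^2\lesssim n .$$
On $G_\delta$ we have $\sum v_jZ_j\gtrsim n$. This proves the result for $\hat c_1$, and for $\hat c_2$ with $\xi$ in place of $\hat\xi$.

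Finally, the numerator of $\hat\xi-\xi$ is $\sum w_je^{-\hat\omega t_j/2}U_{2j}$. Its second moment is $O(n)$, by (A.9), (A.10) and the bound
$$|\mathsf E\{Z^\varphi(s)Z^{\psi}(t)\}|=|\mathsf E\{Z^\varphi(s)Z^{\mathcal M_{t-s}\psi}(s)\}|\lesssim m(s),$$
valid for $s\le t$ and bounded centred $\varphi,\psi$. On $G_\delta$ its denominator is at least a constant multiple of $n':=\sum w_jm_j^{1/2}\gtrsim n$. Hence $\hat\xi-\xi=O_p(n^{1/2}/n')=O_p(n^{-1/2})$. By (A.8), $\|\sum v_jI_jZ_j\|=O_p(n')$. Replacing $\xi$ by $\hat\xi$ thus changes the numerator of $\hat c_2$ by $O_p(n^{1/2})$ in norm. $\square$

*Proof of Lemma 5.* Write $\Delta$ for the difference between a quantity under $\theta$ and under $\bar\theta$. Let $\varphi_3=b-\lambda=(\varphi_1+\varphi_2)/2$. For $i=1,2,3$, put
$$X_i=X_{\varphi_i},\qquad Y_i=Y_{\varphi_i},\qquad x_i=X_i',\qquad B_i(a)=\int_0^a\varphi_iS .$$
The functions $X_i,Y_i,B_i$ vanish at zero and have Lipschitz constants $O(\varepsilon_0)$. Set
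$$E=\|\Delta X_1\|+\|\Delta X_2\|+|\Delta\omega|+|\Delta\xi| .$$
No constant below depends on $\varepsilon_0$. We use three properties of the norm, the last of which requires $\gamma<\omega$:
$$\|f(a+\cdot)\|\le e^{\gamma a}\|f\|,\qquad\|f*g\|\lesssim\|f\|\sup|g|,\qquad\int_0^\infty e^{-\omega a}|f(a)|\,\mathrm da\lesssim\|f\|. \tag{A.11}$$

**Part 1.** We show that
$$\|\Delta S\|+\|\Delta R\|+\|\Delta B_i\|\lesssim E. \tag{A.12}$$
The functions $\zeta(t)=\mathcal M_t1(0)$ and $\beta(t)=\mathcal M_tb(0)$ satisfy
$$\zeta=S+\beta*S,\qquad\beta=R'+\beta*R',\qquad\zeta'=\omega\zeta+x_1,\qquad\beta=\lambda\zeta+x_3 .$$
Taking Laplace transforms, denoted by $\mathcal L$, gives
$$\mathcal LS=\frac{1+\mathcal Lx_1}{K},\qquad z\mathcal LR=1-\frac{z-\omega}{K},\qquad K:=(z-\omega)(1+\mathcal Lx_3)+\lambda(1+\mathcal Lx_1).$$
For $\operatorname{Re}z\ge\gamma$ we have $\mathcal Lx_i=O(\varepsilon_0)$. Thus $K=z+\mu+O(\varepsilon_0|z|)$, and $|K|\ge|z|/2$ for small $\varepsilon_0$. The formulae therefore extend analytically to this half-plane. As $\mathcal Lx_i=z\mathcal LX_i$, subtraction gives
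$$|\mathcal L\Delta S|+|\mathcal L\Delta R|\lesssim|\mathcal L\Delta X_1|+|\mathcal L\Delta X_2|+(|\Delta\omega|+|\Delta\xi|)/|z| .$$
Plancherel's theorem on the line $\operatorname{Re}z=\gamma$ proves (A.12) for $S$ and $R$. The bound for $B_i$ follows from
$$B_1=R-(1-S)-\omega(1*S),\qquad B_2=R+(1-S)-\xi(1*S).$$

**Part 2.** We show that $\|\Delta Y_i\|\lesssim\varepsilon_0E$. Fix $i$, and let $\Phi_u=\int_0^u\mathcal M_s\varphi_i\,\mathrm ds$. Separating an ancestor from the progenies of its children gives
$$S(a)\Phi_u(a)=B_i(a+u)-B_i(a)+\int_0^u\{R(a+s)-R(a)\}x_i(u-s)\,\mathrm ds. \tag{A.13}$$
Lemma 1(a) gives $|\Phi_u|\lesssim\varepsilon_0u$. Since $R'\lesssim S$ and $|B_i'|\lesssim\varepsilon_0S$, differentiation of (A.13) gives $|\partial_a\Phi_u|\lesssim\varepsilon_0(1+u)$ almost everywhere.

After an integration by parts, the difference between the integrals in (A.13) for the two models is
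$$\int_0^u\{\Delta R(a+s)-\Delta R(a)\}x_i(u-s)\,\mathrm ds+\int_0^u\bar R'(a+s)\,\Delta X_i(u-s)\,\mathrm ds .$$
Also $S\,\Delta\Phi_u=\Delta(S\Phi_u)-\bar\Phi_u\,\Delta S$. Taking norms in $u$ and using (A.11) and (A.12), we get
$$S(a)\|\Delta\Phi_\cdot(a)\|\lesssim e^{\gamma a}E+|\Delta B_i(a)|+|\Delta R(a)|+|\Delta S(a)| .$$
The integral of the right side against $e^{-\omega a}\,\mathrm da$ is $O(E)$.

Since $\Phi_u$ is centred, $Y_i(u)=\pi(\varphi_3\Phi_u)=\int\lambda e^{-\omega a}\Phi_u\,\mathrm dB_3$. Hence
$$\Delta Y_i(u)=\int\lambda e^{-\omega a}\Delta\Phi_u\,\mathrm dB_3+\int\Delta(\lambda e^{-\omega a})\,\bar\Phi_u\,\mathrm dB_3+\int\bar\lambda e^{-\bar\omega a}\bar\Phi_u\,\mathrm d\Delta B_3 .$$
The first two terms have norms $O(\varepsilon_0E)$, because $|B_3'|\lesssim\varepsilon_0S$. Integration by parts bounds the third by $C\varepsilon_0(1+u)\int e^{-\bar\omega a}|\Delta B_3|\,\mathrm da$, whose norm is also $O(\varepsilon_0E)$.

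**Part 3.** Consider either term $\Lambda(F,F_1)$ in (4.2), with $\varphi=\varphi_i$. Both arguments vanish at zero and have Lipschitz constants $O(\varepsilon_0)$. By (A.11), changing $F$ changes the term by $O(\varepsilon_0\|\Delta F\|)$ in norm. Integration by parts shows that changing $F_1$ changes its value at $u$ by at most
$$C\varepsilon_0(1+u)\int_0^\infty e^{-\omega r}|\Delta F_1(r)|\,\mathrm dr .$$
Changing $\omega$ changes its value by $O(\varepsilon_0^2u|\Delta\omega|)$. Together with Part 2, these bounds give
$$\|\Delta c_i-\lambda\,\Delta X_i\|\lesssim\varepsilon_0E,\qquad i=1,2 .$$
Thus $E\lesssim\|\Delta c_1\|+\|\Delta c_2\|+|\Delta\omega|+|\Delta\xi|+\varepsilon_0E$. For small $\varepsilon_0$ the last term can be absorbed into the left side, and (A.12) completes the proof. $\square$
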